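# The Optimal Competitive Ratio of Generalized One-Way Trading with Frequency Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Im, Kumar, Montazer Qaem, and Purohit gave an optimal algorithm for online knapsack when the amount of items of each value is predicted to lie in an interval. By a reduction, they extended it to generalized one-way trading, where each type of item yields a concave profit. We determine how far this extension can be improved, for divisible items and inputs that respect the predictions. We prove an impossibility bound for every prediction and give an algorithm that matches it. The reduction can fall short of the optimal ratio by a factor of $(1-o(1))\ln\theta$, where $\theta$ is the ratio of the largest to the smallest marginal value. For piecewise-linear profits, deciding whether the optimal ratio exceeds $3/4$ is PSPACE-complete, while a polynomial-time algorithm comes within a factor of $2+\epsilon$ of it.

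## 1 Introduction

The strongest guarantee an algorithm with predictions can offer is to be optimal for each prediction separately. Im et al. [9] achieved this for online knapsack with frequency predictions, which bound the amount of items of each value from above and below. Their algorithm, SENTINEL, fixes nested budgets in advance. A single input and its prefixes show that these budgets cannot be improved.

They also considered concave profits. They cut each profit function into small pieces, treat the pieces as knapsack items, and run SENTINEL. They prove that this preserves the knapsack ratio, and their introduction describes the result as best possible. The reduction, however, discards information: the valuable pieces of a concave function always arrive before the cheap ones. We determine what this information is worth and how hard it is to use.

**Generalized One-Way Trading and the Prediction Model.** There are $T$ types of items and a knapsack of unit capacity. A *prediction* gives, for each type $t$, finite bounds $0\le\ell_t\le u_t$ and a concave function $f_t:[0,u_t]\to\mathbb R$ with $f_t(0)=0$. All slopes lie in $[v_{\min},v_{\max}]\subset(0,\infty)$, and $\theta=v_{\max}/v_{\min}$.

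Items arrive online, each with a type and a size, and the algorithm irrevocably accepts any fraction of each. The end of the input is not announced. If the algorithm accepts a total of $x_t$ of type $t$, where $|x|:=\sum_t x_t\le1$, it earns $\mathrm{ALG}=\sum_t f_t(x_t)$.

Let $s_t$ be the total size of type $t$ that arrives, and let $\mathrm{OPT}(s)$ be the offline optimum. An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}(s)$ on every input with $\ell\le s\le u$. Let $\alpha^*$ be the best such ratio for the given prediction. This is the model of [9, Section 4] with divisible items. When all $f_t$ are linear, it is fractional knapsack with frequency predictions.

### 1.1 Our Results and Techniques

Our main result characterizes $\alpha^*$ through a quantity $K(\alpha)$, defined in Section 3 by a recursion over sets of types.

**Theorem 1.** *For every prediction and every $\alpha\in(0,1]$, if $K(\alpha)>1$ then no algorithm, even a randomized one, is $\alpha$-competitive. If $K(\alpha)\le1$, then the deterministic algorithm* ENVELOPE *is $\alpha$-competitive.*

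We represent an algorithm with residual capacity $c$ and profit $p$ by the line $w\mapsto c+pw$. An adversary who releases whole types, one after another, forces this line to stay above certain concave envelopes. Our algorithm shows that splitting and interleaving types gives the adversary nothing more.

The reduction of [9] always achieves $1/(1+\ln\theta)$, since SENTINEL is at least as good as the prediction-free algorithm of [18]. The following gap is therefore asymptotically the largest possible.

**Theorem 2.** *There are predictions with $\theta\to\infty$ for which $\alpha^*=1-o(1)$, while the reduction to* SENTINEL *has competitive ratio at most $(1+o(1))/\ln\theta$.*

**Efficient Algorithms.** In computational statements, the $f_t$ are piecewise linear and all numbers are rationals written in binary. Then $K(\alpha)$ can be computed in time $2^T$ times a polynomial. Unlike the linear case, the exact problem is intractable in general.

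**Theorem 3.** *For piecewise-linear profits, deciding whether $\alpha^*>3/4$ is PSPACE-complete. This holds even if $\theta=4$, each $f_t$ has at most three pieces, and only one type has $\ell_t>0$. Moreover, unless $\mathrm P=\mathrm{PSPACE}$, no deterministic polynomial-time online algorithm is $\alpha^*$-competitive for all such predictions.*

The logarithmic loss can still be avoided efficiently, by placing nested budgets on profit instead of size.

**Theorem 4.** *For piecewise-linear profits and any $\epsilon>0$, there is a deterministic $\alpha^*/(2+\epsilon)$-competitive algorithm whose running time is polynomial in the input size and $1/\epsilon$.*

### 1.2 Other Related Work

For linear profits, Lan et al. [10] had earlier derived optimal nested booking limits under demand intervals. One-way trading is due to El-Yaniv et al. [4]. Lin et al. [11] and Sun et al. [16] study concave profits without predictions, with a new function in each round. The closest precedent for Theorem 1 is the characterization in [11] of the optimal deterministic ratio in that model, which again rests on one input and its prefixes. Trade-offs between consistency and robustness have been studied for linear profits [2, 3, 6, 15], and for concave packing with a suggested solution as advice [7]. To our knowledge, the reduction of [9] was the best result for our problem.

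Some of our tools are borrowed. Concave envelopes are classical in games of incomplete information [1]. Our hardness proof uses a subset-sum game [5, 17], and simulates universal quantifiers by averaging, as in games against nature [12]. Theorem 4 adapts the nested budgets of [9, 10] and uses the profit rounding of [8].

## 2 Preliminaries

A randomized algorithm can be replaced by the deterministic one that accepts the expected amount of each item. This is feasible and, by concavity, earns at least the expected profit. We therefore consider only deterministic algorithms.

The first $\ell_t$ units of type $t$ are *mandatory* and the rest are *optional*. For $S\subseteq[T]$, let $O(S)=\mathrm{OPT}(s)$, where $s_t=u_t$ for $t\in S$ and $s_t=\ell_t$ otherwise. We write $S+t$ for $S\cup\{t\}$. Truncating an optimal solution gives
$$\mathrm{OPT}(s')\le \mathrm{OPT}(s)+\sum_t\big(f_t(s'_t)-f_t(s_t)\big)^+.\tag{1}$$

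For $w\ge0$ let $L_t(x;w)=wf_t(x)-x$. Let $\omega_t(x)=1/f_t'(x)$ for $x>0$, where $f'_t$ is the left derivative, and let $\omega_t(0)=0$. Then $\omega_t$ is non-decreasing, and
$$L_t(\cdot\,;w)\text{ is }\begin{cases}\text{non-decreasing on }[0,x]&\text{if }w\ge\omega_t(x),\\ \text{non-increasing on }[x,u_t]&\text{if }w\le\omega_t(x).\end{cases}\tag{2}$$
Define
$$\varphi_t(w)=\int_0^{\ell_t}(wf_t'(x)-1)^+dx,\qquad \psi_t(w)=\int_{\ell_t}^{u_t}(wf_t'(x)-1)^+dx,\qquad \varphi=\sum_t\varphi_t .$$
The maximum of $L_t(\cdot\,;w)$ is $\varphi_t(w)$ over $[0,\ell_t]$ and $\varphi_t(w)+\psi_t(w)$ over $[0,u_t]$. Also, $\psi_t(w)=0$ for $w\le\omega_t(\ell_t)$.

We use the following case of the minimax theorem [13]. Let $X\subset\mathbb R^d$ be compact and convex, and let $F:X\times[0,\infty)\to\mathbb R$ be continuous, concave in $x$, and convex in $w$. If $\max_xF(x,w)\ge0$ for every $w$, then a single $x$ has $F(x,w)\ge0$ for every $w$.

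**Lemma 5.** *Let $A$ be continuous and concave on $[0,\infty)$. Let $B$ be continuous and concave on a closed, possibly unbounded, subinterval $I$, with $B\ge A$ at the endpoints of $I$. Then the function equal to $\min(A,B)$ on $I$ and to $A$ elsewhere is continuous and concave.*

*Proof.* The function is continuous, and it is concave on $I$ and on each side of $I$. It lies below $A$ and touches $A$ at each endpoint of $I$, so its slope cannot increase there. ∎

## 3 The ENVELOPE Algorithm

Fix a target ratio $\alpha\in(0,1]$.

**Step 1.** We define a function $G_S:[0,\infty)\to\mathbb R$ for each $S\subseteq[T]$, from larger sets to smaller ones. Call a function $g$ *$S$-valid* if

- (a) $g$ is concave and $g(0)\ge0$;
- (b) $g(w)-\alpha O(S)w$ is non-decreasing;
- (c) $g\ge G_{S+t}-\psi_t$ for every $t\notin S$.

Let $G_S$ be the pointwise infimum of the $S$-valid functions. By induction, $\alpha O([T])w$ is $S$-valid, and the infimum is itself $S$-valid. Hence $\alpha O(S)w\le G_S(w)\le\alpha O([T])w$, so $G_S$ is continuous and $G_S(0)=0$. Define
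$$K(\alpha)=\sup_{w\ge0}\big(G_\emptyset(w)-\varphi(w)\big).\tag{3}$$
The following properties are proved in Appendix A.

**Lemma 6.**

1. *$G_S\le G_{S+t}\le G_S+\psi_t$.*
2. *(Comparison.) Let $B$ be continuous and concave on a closed interval $I$. If $B$ satisfies (b) and (c) on $I$, and $B\ge G_S$ at the endpoints of $I$, then $B\ge G_S$ on $I$.*
3. *The supremum in (3) is attained. The function $K$ is continuous, tends to $0$ as $\alpha\to0$, and satisfies $K(\alpha')\ge(\alpha'/\alpha)K(\alpha)$ for $\alpha\le\alpha'\le1$.*
4. *For piecewise-linear profits, every $G_S$ is piecewise linear. Further, $K(\alpha)$ can be computed in time $2^T$ times a polynomial, and also in polynomial space.*

**Step 2.** Suppose $K(\alpha)\le1$. Then $1+\max_{0\le y\le\ell}\sum_tL_t(y_t;w)\ge G_\emptyset(w)$ for every $w$. By the minimax theorem, there is a vector $0\le y\le\ell$ with
$$1+\sum_tL_t(y_t;w)\ge G_\emptyset(w)\qquad\text{for all }w\ge0.\tag{4}$$
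The algorithm accepts exactly $y_t$ of the mandatory units of type $t$. These are certain to arrive, so we count them as accepted from the start and initialize $x=y$.

**Step 3.** The algorithm maintains a set $C$ of *closed* types, initially empty. For the current $x$ and any $R\subseteq[T]$, let $c_R=\max_{t\notin R}\omega_t(x_t)$, with $c_{[T]}=0$, and define
$$\begin{aligned}
M(w)&=1+\sum_tL_t(x_t;w),\\
E_R(w)&=G_R(w)+\sum_{t\notin R}\big(L_t(x_t;w)-L_t(y_t;w)\big),\\
\Gamma_C(w)&=\min\{E_R(w): R\supseteq C,\ c_R\le w\}.
\end{aligned}$$
Optional units of closed types are rejected. When $a$ optional units of a type $t\notin C$ arrive, the algorithm finds $b\in[x_t,u_t]$ such that
$$M(w)-L_t(x_t;w)+L_t(b;w)\ge\Gamma_{C+t}(w)\qquad\text{for all }w\ge0.\tag{5}$$
If $x_t+a\ge b$, it raises $x_t$ to $b$ and closes $t$. Otherwise it accepts all $a$ units and leaves $t$ open. Note that $\Gamma_{C+t}$ does not depend on $x_t$.

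**Step 4.** Run the algorithm with the largest $\alpha\in(0,1]$ such that $K(\alpha)\le1$. This exists by Lemma 6(3).

### 3.1 Analysis

By (2), whenever $w\ge\omega_t(x_t)$ we have
$$\max_{x_t\le b\le u_t}L_t(b;w)=\varphi_t(w)+\psi_t(w)\ge L_t(y_t;w)+\psi_t(w).\tag{6}$$
If $w=\omega_t(x_t)$, the maximum is attained at $b=x_t$.

**Claim 7.** *$\Gamma_C$ is continuous and concave.*

*Proof.* Start from $E_{[T]}$ and add the sets $R\supseteq C$ to the minimum in order of decreasing size. Set $R$ contributes the concave function $E_R$ on $[c_R,\infty)$. Choose $t\notin R$ with $\omega_t(x_t)=c_R$. By (6) and (c), $E_R(c_R)\ge E_{R+t}(c_R)$. The set $R+t$ has already been added and $c_{R+t}\le c_R$, so Lemma 5 applies. ∎

**Claim 8.** *Step 3 can always be carried out, and $M\ge\Gamma_C$ at all times.*

*Proof.* Initially, fix $w$ and take $R=\{t:\omega_t(y_t)>w\}$. Then $c_R\le w$, and $\psi_t(w)=0$ for every $t\in R$. By Lemma 6(1) and (4), $E_R(w)=G_R(w)=G_\emptyset(w)\le M(w)$.

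Now suppose $M\ge\Gamma_C$ and optional units of $t\notin C$ arrive. Fix $w$ and let $R$ attain $\Gamma_C(w)$. If $t\in R$, then $b=x_t$ satisfies (5) at $w$. If $t\notin R$, then $w\ge\omega_t(x_t)$, and the maximizer $b$ in (6) gives
$$M(w)-L_t(x_t;w)+L_t(b;w)\ge E_R(w)-L_t(x_t;w)+L_t(y_t;w)+\psi_t(w)\ge E_{R+t}(w).$$
So (5) can be satisfied at each $w$ separately. By Claim 7 and the minimax theorem, one $b$ satisfies it for all $w$.

If $t$ is now closed, then (5) is the new invariant. Otherwise $x_t$ rises to some $x'_t<b$, and there are two cases.

**Case 1.** $w<\omega_t(x'_t)$. By (2), $L_t(x_t';w)\ge L_t(b;w)$. By (5), the new $M(w)$ is at least $\Gamma_{C+t}(w)$, which is at least the new $\Gamma_C(w)$.

**Case 2.** $w\ge\omega_t(x'_t)$. The family of sets with $c_R\le w$ is unchanged. The value $M(w)$ rises by $\delta=L_t(x'_t;w)-L_t(x_t;w)\ge0$, and each $E_R(w)$ rises by $0$ or $\delta$. ∎

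**Claim 9.** *On every input with $\ell\le s\le u$, the algorithm ends with $|x|\le1$ and $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}(s)$.*

*Proof.* At the end, $M(w)=1-|x|+w\,\mathrm{ALG}$. If $c_R=0$, then $x_t=y_t=0$ for all $t\notin R$. Hence $\Gamma_C(0)=0$, and Claim 8 gives $|x|\le1$.

For an open type, $x_t-y_t=s_t-\ell_t$ and $y_t\le\ell_t$, so concavity gives $f_t(x_t)-f_t(y_t)\ge f_t(s_t)-f_t(\ell_t)$. For every $R\supseteq C$, (1) then yields
$$E_R(w)\ge w\Big(\alpha O(R)+\sum_{t\notin R}\big(f_t(s_t)-f_t(\ell_t)\big)\Big)-1\ge w\,\alpha\,\mathrm{OPT}(s)-1 .$$
Apply Claim 8 and let $w\to\infty$. ∎

#### 3.1.1 Optimality of Competitive Ratio

A *block input for $S$* presents all mandatory units, followed by all optional units of the types in $S$, one type at a time in any order. Every such input respects the prediction. The blocks may be cut into arbitrarily small items.

**Lemma 10.** *If an $\alpha$-competitive algorithm accepts $x$ on a block input for $S$, then*
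$$N(w):=1+\sum_{t\in S}L_t(x_t;w)+\sum_{t\notin S}\varphi_t(w)\ \ge\ G_S(w)\qquad\text{for all }w\ge0 .$$

*Proof.* We use downward induction on $S$. For $S=[T]$, we have $N(w)=1-|x|+w\,\mathrm{ALG}\ge\alpha O([T])w=G_S(w)$.

Otherwise, append the block of any $t\notin S$ and let $N'$ be the resulting function. Since $L_t\le\varphi_t+\psi_t$, induction gives $N\ge N'-\psi_t\ge G_{S+t}-\psi_t$. Thus $N$ satisfies (c).

Let $c=\max_{t\notin S}\omega_t(\ell_t)$, attained by type $t_0$. On $[0,c]$ we have $\psi_{t_0}=0$, so $N\ge G_{S+t_0}\ge G_S$ there. On $[c,\infty)$ we have $\varphi_t(w)=L_t(\ell_t;w)$ for all $t\notin S$. So $N$ is affine on this interval, with slope
$$\sum_{t\in S}f_t(x_t)+\sum_{t\notin S}f_t(\ell_t)\ge\mathrm{ALG}\ge\alpha O(S).$$
By Lemma 6(2), $N\ge G_S$ on $[c,\infty)$ as well. ∎

For $S=\emptyset$, the lemma says that $K(\alpha)\le1$. Together with Claim 9, this proves Theorem 1. By Lemma 6(3), for every $\alpha<1$,
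$$\alpha^*>\alpha\iff K(\alpha)<1,\qquad\qquad \alpha^*=\alpha\iff K(\alpha)=1.\tag{7}$$

### 3.2 Need for a New Algorithm

The reduction of [9] gives value $v$ an upper bound equal to the total length on which the functions $f_t$ have slope $v$. Suppose all lower bounds are zero and the values are $v_0<v_1<\cdots$. Let $O_j$ be the knapsack optimum when all items of value at most $v_j$ arrive and no others do, with $O_{-1}=0$. SENTINEL sets $b_j=\alpha(O_j-O_{j-1})/v_j$, where $\alpha$ is chosen so that $\sum_jb_j\le1$. It accepts at most $b_0$ units of value $v_0$ [9, Appendix C].

*Proof of Theorem 2.* For an integer $k\ge3$, let $v_j=(1+1/k)^j$ for $0\le j\le k^2$. Put $\delta=k^{-3}$ and $\theta=k^4v_{k^2}$, so that $\ln\theta=(1+o(1))k$. All lower bounds are zero. Type $0$ has $f_0(x)=x$ and $u_0=1$. For each $j\ge1$ there are two types with upper bound $\delta+1/2$, slope $\theta$ on $[0,\delta]$, and slope $v_j$ afterwards.

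In the reduction, $O_j=v_j$ for $j\le k^2$. Hence $b_0=\alpha$ and $b_j=\alpha/(k+1)$ for $1\le j\le k^2$, which forces $\alpha\le1/k$. If the input is one unit of type $0$, the algorithm earns at most $1/k$, while the optimum is $1$.

Instead, accept the first $1-2/k$ units of type $0$ and the first $\delta$ units of every other type. This is feasible. If $s_t\le\delta$ for all $t\ne0$, it earns at least a $1-2/k$ fraction of all available profit. Otherwise it collects all the profit $H$ available at slope $\theta$, and $H\ge\delta\theta=kv_{k^2}$. In that case $\mathrm{OPT}\le H+v_{k^2}\le(1+1/k)H$. So $\alpha^*\ge1-2/k$. ∎

## 4 Hardness of Attaining the Optimal Ratio

We now prove Theorem 3. Membership in PSPACE follows from (7) and Lemma 6(4). For hardness, fix $\alpha=3/4$. In the recursion for $G_S$, the choice of $t$ in (c) will act as an existential quantifier. Concavity, which averages the values at two points, will act as a universal one.

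### 4.1 Construction

**A subset-sum game.** It is PSPACE-hard to decide the truth of $\forall\sigma_1\exists\tau_1\forall\sigma_2\exists\tau_2\cdots\Phi$, where $\Phi$ is in 3-CNF [14]. We call each pair $(\sigma_i,\tau_i)$ a *round*, and write $\sigma_i\in\{-,+\}$ and $\tau_i\in\{0,1\}$.

Prepend a new first round and add the literal "$\sigma_1=-$" to every clause. This does not change the truth value. For each clause, append three rounds whose $\tau$ variables are the *slack bits* of that clause and whose $\sigma$ variables are unused. Let $n$ be the number of rounds. The existential player wins a play if, in every clause, the true literals and true slack bits number exactly four. This player has a winning strategy if and only if the formula is true.

For each of the $4n$ moves $t=(i,\sigma,\tau)$, define a number $a_t$ in base 16, with one digit per round and one per clause. The digit of round $i$ is $1$, and the other round digits are $0$. The digit of a clause counts the literals and slack bits of that clause which $t$ makes true. Let $W$ have digit $1$ for each round and $4$ for each clause. No digit sums to more than $14$ over all moves, so there are no carries. Thus $\sum_{t\in S}a_t=W$ exactly when $S$ is a winning play. We call such a set a *solution*.

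**The prediction.** Let $\eta=1/(1000nW)$ and $\beta=\frac14+4n\eta$. For $1\le i\le n+1$, let $z_i^\pm=\frac14\pm\frac i{8n}$ and $I_i=(z_i^-,z_i^+)$. These intervals are nested and lie in $(0,\frac12)$. For a move $t=(i,\sigma,\tau)$, put
$$z_t=z_i^\sigma,\quad \rho_t=z_t+\tfrac14,\quad q_t=\eta\Big(1+\frac1{4z_t}\Big),\quad u_t=\frac{a_t}{2W},\quad h_t=\frac{16}7\Big(\beta u_t-\frac{1+3\rho_t}4\,q_t\Big).$$
The types are as follows.

- A *base* type has $f(x)=2x$ and $\ell=u=\frac12$.
- A *top* type $\top$ has $f(x)=4x$, $\ell=0$, and $u=1$. We set $h_\top=4$ and $q_\top=0$.
- Each move $t$ is a type with bounds $0$ and $u_t$. Its function has slope $4$ for length $h_t/4$, then slope $1/\rho_t$ for length $\rho_tq_t$, and then slope $1$.

We have $\rho_t\in[\frac38,\frac58]$, $q_t\le3\eta$, $u_t\ge1/(2W)$, and $0<h_t/4\le2u_t/7$. So the three pieces have positive lengths and decreasing slopes. The choice of $h_t$ ensures that
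$$\tfrac34\big(f_t(u_t)-u_t\big)=h_t+q_t-\beta u_t.\tag{8}$$
The base type has $\psi=0$, so adding it to $S$ does not change $G_S$. We regard it as a member of every set and omit it from the notation. Note that $\varphi(w)=(w-\frac12)^+$.

### 4.2 Analysis

For $w\le\frac14$ all $\psi_t$ vanish, so $G_S(w)=G_{[T]}(w)=3w$. For $z\ge0$, define
$$\begin{aligned}
\gamma(S)&=1-2n\eta+\sum_{t\in S}(h_t+q_t),& \pi(S)&=\gamma(S)-\tfrac34O(S),\\
J_S(z)&=G_S(\tfrac14+z)-\tfrac34-\gamma(S)z,& p_t(z)&=(h_t+q_t)z-\psi_t(\tfrac14+z).
\end{aligned}$$
Then $J_S(0)=0$. Conditions (b) and (c) become
$$J_S(z)+\pi(S)z\text{ is non-decreasing},\qquad J_S\ge J_{S+t}+p_t\quad(t\notin S),$$
and we apply Lemma 6(2) in these coordinates. We have $p_\top=0$. For a move, $p_t(z)\le q_t\min(z,z_t)$, with equality when $z\le\frac34$.

**Claim 11.** *If $S$ is a solution, then $\pi(S)=0$. Otherwise $\pi(S)\ge125n\eta$.*

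*Proof.* If $\top\in S$, then $O(S)=4$ and $\pi(S)>1$. Otherwise let $\mu=\sum_{t\in S}u_t$. Count one unit of profit per unit of size, plus the excess of each type over that. This gives
$$O(S)\le1+\min(\tfrac12,\mu)+\sum_{t\in S}\big(f_t(u_t)-u_t\big),$$
with equality if $\mu\le\frac12$. By (8),
$$\pi(S)\ge(\tfrac34-\beta)(\tfrac12-\mu)^++\beta(\mu-\tfrac12)^+\ge\tfrac14|\mu-\tfrac12|,$$
and $\pi(S)=0$ if $\mu=\frac12$. A solution has $\mu=\frac12$. Any other set has $|\mu-\frac12|\ge1/(2W)=500n\eta$. ∎

For round $i$, let $P_i$ be the function that is linear between the points
$$(0,0),\qquad\big(z_i^-,\ \eta(\tfrac14+z_i^-)\big),\qquad\big(z_i^+,\ \eta(\tfrac14+z_i^+)\big),$$
and constant afterwards. It is concave and non-decreasing, and its slope drops strictly at $z_i^-$ and $z_i^+$. Since $q_tz_t=\eta(\frac14+z_t)$, each move $t=(i,\sigma,\tau)$ satisfies $p_t\le P_i$ and $p_t(z_t)=P_i(z_t)$. Moreover,
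$$p_t<P_i\ \text{ on }(z_i^-,\infty)\text{ if }\sigma=-,\qquad p_t<P_i\ \text{ on }(0,z_i^+)\text{ if }\sigma=+.\tag{9}$$
Let $U_S$ be the sum of $P_i$ over the rounds with no move in $S$. Call $S$ *live* if it is contained in a solution, and *dead* otherwise.

**Claim 12.** *If $S$ is dead, then $J_S(z)\le-100n\eta z$. If $S$ is live, then $J_S\le U_S$.*

*Proof.* Both parts use downward induction and comparison on $[0,\infty)$.

For dead $S$, compare with $B_S(z)=(\sum_{t\notin S}q_t-125n\eta)z$. It satisfies (b) by Claim 11. It satisfies (c) because each $S+t$ is dead and $p_t(z)\le q_tz$. The bound follows from $\sum_tq_t\le12n\eta$.

For live $S$, compare with $U_S$, which satisfies (b) because $\pi(S)\ge0$. If $S+t$ is dead, then $J_{S+t}+p_t<0\le U_S$ for $z>0$. If $S+t$ is live, then $t$ belongs to a round $i$ with no move in $S$, and $J_{S+t}+p_t\le U_{S+t}+P_i=U_S$. ∎

A *position of length $k$* consists of one move from each of the first $k$ rounds. It is *winning* if the existential player can force a win from it, and *losing* otherwise.

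**Lemma 13.** *Let $S$ be a position of length $k$. If $S$ is winning, then $J_S=U_S$ on the closure of $I_{k+1}$. If $S$ is losing, then $J_S<U_S$ on $I_{k+1}$.*

*Proof.* Dead positions are losing and are covered by Claim 12. A live position of length $n$ is a solution, so $\pi(S)=0$ and $0\le J_S\le U_S=0$. Now let $S$ be live with $k<n$, and assume the lemma for length $k+1$. Note that $U_S$ is affine on the closure of $I_{k+1}$.

**Case 1.** $S$ is winning. For each sign $\sigma$, there is a move $t=(k+1,\sigma,\tau)$ such that $S+t$ is winning. Since $z_t\in I_{k+2}$,
$$J_S(z_t)\ge J_{S+t}(z_t)+p_t(z_t)=U_S(z_t).$$
So $J_S=U_S$ at both endpoints of $I_{k+1}$. By concavity and Claim 12, they also agree in between.

**Case 2.** $S$ is losing. Choose $\sigma$ such that both moves $(k+1,\sigma,\tau)$ lead to losing positions. Let $z'=z_{k+1}^{-\sigma}$ be the endpoint of $I_{k+1}$ with the opposite sign. Choose $z''\in I_{k+2}$ so that $z_{k+1}^\sigma$ lies strictly between $z'$ and $z''$. Let $I$ be the closed interval with endpoints $z'$ and $z''$.

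For every $t\notin S$, we have $J_{S+t}+p_t<U_S$ on $I\setminus\{z'\}$. If $S+t$ is dead, this follows from Claim 12. If $S+t$ is live, there are three possibilities.

- The move $t$ lies in a round $i\ge k+2$. Then $I\subset I_i$, and (9) applies.
- The move $t$ lies in round $k+1$ and has sign $-\sigma$. Then $z_t=z'$, and (9) applies.
- The move $t$ lies in round $k+1$ and has sign $\sigma$. Then $J_{S+t}<U_{S+t}$ on $I_{k+2}$ by induction.

These functions are piecewise linear, so for some $c>0$ all the gaps are at least $c|z-z'|$ on $I$. Let $\Lambda$ be the chord of $U_S$ over $I$. For small $\epsilon>0$, the function $B=(1-\epsilon)U_S+\epsilon\Lambda$ therefore satisfies (c) on $I$. It is also concave and non-decreasing, and it equals $U_S\ge J_S$ at the endpoints. By comparison, $J_S\le B$ on $I$.

Finally, $U_S$ has a kink at $z_{k+1}^\sigma$. Hence $B<U_S$ throughout the interior of $I$, which contains $I_{k+1}$. ∎

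*Proof of Theorem 3.* For $w\le\frac14$ we have $G_\emptyset(w)-\varphi(w)\le\frac34$. For $w=\frac14+z$, Claim 12 and $P_i(z)\le\eta(\frac14+z)$ give
$$G_\emptyset(w)-\varphi(w)\le\tfrac34+(1-2n\eta)z+n\eta(\tfrac14+z)-(z-\tfrac14)^+ .$$
The right side has maximum $1$, attained only at $z=\frac14$. By Lemma 13, equality holds at that point exactly when the formula is true. The supremum in (3) is attained, so (7) gives $\alpha^*=\frac34$ if the formula is true, and $\alpha^*>\frac34$ if it is false. This proves PSPACE-hardness.

For the last assertion, construct a play $t_1,\dots,t_n$ as follows. Set every $\sigma_i=-$, set the non-slack $\tau_i$ to $0$, and choose the slack bits to complete each clause. This is possible because $\sigma_1=-$ satisfies every clause. For the same reason, each prefix $S_k=\{t_1,\dots,t_k\}$ with $k\ge1$ is winning.

Run an $\alpha^*$-competitive algorithm on the block input $t_1,\dots,t_n$. If the formula is false, it earns more than $\frac34O(S_n)$. We show that if the formula is true, it earns exactly $\frac34O(S_n)$. This single run therefore decides the formula.

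If the formula is true, then $S_0=\emptyset$ is also winning. Let $N_k$ be the function of Lemma 10 after $k$ blocks. All unreleased types have $\ell_t=0$, so $N_k$ is a line whose slope is the current profit. Also, $N_0(\frac12)=1=G_\emptyset(\frac12)$.

Suppose $N_k$ touches $G_{S_k}$ at a point of the open interval $\frac14+I_{k+1}$. By Lemma 13, $G_{S_k}$ is affine there, and by Lemma 10, $N_k\ge G_{S_k}$. So the two agree on the closure of the interval. If $k<n$, then for $t=t_{k+1}$,
$$N_{k+1}(\rho_t)\le N_k(\rho_t)+\psi_t(\rho_t)=G_{S_k}(\rho_t)+\psi_t(\rho_t)=G_{S_{k+1}}(\rho_t).$$
The last equality uses Lemma 13 and $p_t(z_t)=P_{k+1}(z_t)$. Thus $N_{k+1}$ touches $G_{S_{k+1}}$ at $\rho_t\in\frac14+I_{k+2}$.

By induction, $N_n=G_{S_n}$ on $\frac14+I_{n+1}$. Comparing slopes gives $\mathrm{ALG}=\gamma(S_n)=\frac34O(S_n)$. ∎

## 5 A Polynomial-Time Algorithm

We finally prove Theorem 4. Let $v_1>\dots>v_m$ be the slopes that occur, and put $w_j=1/v_j$ and $w_0=0$. Let $d_{tj}$ be the length on which $f_t$ has slope at least $v_j$, with $d_{t0}=0$. For $0\le j<m$, define
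$$H_j(s)=\sum_tf_t(\min(s_t,d_{tj})),\qquad D_j(\alpha)=\max_{\ell\le s\le u}\big(\alpha\,\mathrm{OPT}(s)-H_j(s)\big)^+ .$$
Thus $D_j$ is the largest shortfall that can remain after all profit at the $j$ highest slopes has been collected. Let $A_j(x)=\sum_tf_t(x_t)-H_j(x)$ be the profit collected at the other slopes.

Given budgets $B_0,\dots,B_{m-1}$, the algorithm accepts as much of each item as it can while keeping $A_j(x)\le B_j$ for all $j$.

**Claim 14.** *If $B_j\ge D_j(\alpha)$ for all $j$ and $\sum_j(w_{j+1}-w_j)B_j\le1$, then the algorithm is feasible and $\alpha$-competitive.*

*Proof.* A unit of profit at slope $v_k$ uses capacity $w_k$ and is counted in $A_0,\dots,A_{k-1}$. Hence $|x|=\sum_j(w_{j+1}-w_j)A_j(x)\le1$.

If nothing is rejected, the algorithm is optimal. Otherwise, let $j$ be the smallest index with $A_j(x)=B_j$ at the end. An exhausted budget stays exhausted, so type $t$ was never rejected while $x_t<d_{tj}$. Thus $H_j(x)=H_j(s)$, and $\mathrm{ALG}=B_j+H_j(s)\ge\alpha\,\mathrm{OPT}(s)$. ∎

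**Lemma 15.** *For $\alpha\le\frac12$, we have $\sum_j(w_{j+1}-w_j)D_j(\alpha)\le K(2\alpha)$.*

*Proof.* On $(w_j,w_{j+1})$, the slope of $\varphi$ is $H_j(\ell)$. Let $\Psi_j(R)$ be the slope of $\sum_{t\in R}\psi_t$ there. It is non-decreasing in $j$.

In the definition of $D_j$, nothing is lost by raising $s_t$ to $u_t$ when $s_t\ge d_{tj}$. By (1), nothing is lost by lowering it to $\ell_t$ otherwise. Hence
$$D_j(\alpha)=\max_R\big(\alpha O(R)-\Psi_j(R)-H_j(\ell)\big)^+.$$
The $D_j$ are non-increasing in $j$. Let the positive ones be those with $j<k$.

Put $S_k=\emptyset$. For $j=k-1,\dots,0$, let $S_j$ maximize $\alpha O(S)-\Psi_j(S\setminus S_{j+1})$ over $S\supseteq S_{j+1}$. Comparing each $S_i$ with $S_{i+1}$ and summing gives
$$\Psi_j(S_j)\le\sum_{i=j}^{k-1}\Psi_i(S_i\setminus S_{i+1})\le\alpha O(S_j).$$
Comparing $S_j$ with $S_j\cup R$ gives $\alpha O(S_j)\ge\alpha O(R)-\Psi_j(R)$ for every $R$. Together, these imply
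$$2\alpha O(S_j)-\Psi_j(S_j)\ge D_j(\alpha)+H_j(\ell).$$

Form the envelopes $G_S$ for the ratio $2\alpha$, and let $Z_S=G_S-\sum_{t\in S}\psi_t$. By (c) and then (b),
$$Z_{S_{j+1}}(w_{j+1})\ge Z_{S_j}(w_{j+1})\ge Z_{S_j}(w_j)+(w_{j+1}-w_j)\big(D_j(\alpha)+H_j(\ell)\big).$$
Summing over $j<k$ yields $G_\emptyset(w_k)\ge\sum_j(w_{j+1}-w_j)D_j(\alpha)+\varphi(w_k)$. ∎

The budgets can be approximated by standard rounding, as shown in Appendix A.

**Lemma 16.** *In time polynomial in the input size and $1/\epsilon$, one can compute $B_j$ with $D_j(\alpha)\le B_j\le D_j((1+\epsilon)\alpha)$.*

*Proof of Theorem 4.* Try $\alpha=(1+\epsilon)^{-i}$ for $i=0,1,\dots$, and stop when the budgets of Lemma 16 satisfy $\sum_j(w_{j+1}-w_j)B_j\le1$. By Theorem 1 and Lemma 15, this happens at the latest when $(1+\epsilon)\alpha\le\alpha^*/2$. Accepting greedily shows that $\alpha^*\ge1/\theta$, so there are polynomially many trials. By Claim 14, the resulting ratio is at least $\alpha^*/(2(1+\epsilon)^2)$. Rescaling $\epsilon$ completes the proof. ∎

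## 6 Conclusions

We characterized the optimal competitive ratio of generalized one-way trading for every frequency prediction. It can exceed the ratio of the knapsack reduction by a logarithmic factor, and attaining it exactly is PSPACE-hard. Our hardness proof uses an exponentially small gap, so it does not rule out an approximation scheme. Whether the factor $2+\epsilon$ in Theorem 4 can be improved to $1+\epsilon$ remains open.

## A Missing Proofs

*Proof of Lemma 6.* All inductions are downward on $S$.

(1) The second inequality is (c). For the first, we check that $G_{S+t}$ is $S$-valid. Condition (b) holds because $O(S)\le O(S+t)$. Condition (c) is trivial for $t$. For any other $t'\notin S$, induction gives $G_{S+t}\ge G_{S+t+t'}-\psi_{t'}\ge G_{S+t'}-\psi_{t'}$.

(2) Replace $G_S$ by $\min(G_S,B)$ on $I$. The result is continuous and concave by Lemma 5, and it inherits (b), (c), and its value at $0$. It is therefore $S$-valid, and hence at least $G_S$.

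(3) Let $c=1/v_{\min}$. We claim that $G_S$ has slope $\alpha O(S)$ on $[c,\infty)$. By induction and (1) of Section 2, the function $G_{S+t}-\psi_t$ has slope
$$\alpha O(S+t)-\big(f_t(u_t)-f_t(\ell_t)\big)\le\alpha O(S)$$
there. Comparison with $G_S(c)+\alpha O(S)(w-c)$, together with (b), proves the claim. On the same interval, $\varphi$ has slope $\sum_tf_t(\ell_t)\ge\alpha O(\emptyset)$. So the supremum in (3) is attained in $[0,c]$, and $0\le K(\alpha)\le\alpha O([T])c$.

Let $G'_S$ be the envelopes for $\alpha'\ge\alpha$. By induction, $(\alpha/\alpha')G'_S$ is $S$-valid for $\alpha$, and $G_S(w)+(\alpha'-\alpha)O([T])w$ is $S$-valid for $\alpha'$. Since $\varphi\ge0$,
$$(\alpha'/\alpha)K(\alpha)\le K(\alpha')\le K(\alpha)+(\alpha'-\alpha)O([T])c .$$

(4) Use the grid $0=w_0<\dots<w_m$ of Section 5, and take $v_{\min}$ to be the smallest slope that occurs. The functions $\varphi$ and $\psi_t$ are linear between grid points, and by induction so is each $G_{S+t}$. Interpolating $G_S$ linearly between grid points therefore gives an $S$-valid function. By concavity it is at most $G_S$, so it equals $G_S$. Beyond $w_m$, the function $G_S$ is affine by part (3).

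On the grid, $G_S(w)-\alpha O(S)w$ is thus the least non-negative, non-decreasing, concave majorant of $\max_{t\notin S}(G_{S+t}(w)-\psi_t(w))-\alpha O(S)w$. Each of its values is a convex combination of at most two numbers, each being $0$ or a grid value of this function. The coefficients have the form $(w_j-w_i)/(w_k-w_i)$, so they have a common denominator of polynomial length. The recursion has depth $T$, so all numbers have polynomial length. Evaluating it with a table takes time $2^T$ times a polynomial, and evaluating it depth-first takes polynomial space. Finally, the maximum in (3) is attained at a grid point. ∎

*Proof of Lemma 16.* For a fixed offline solution $x$, the best choice of $s$ in the definition of $D_j$ is $s_t=\max(x_t,\ell_t)$. Hence $D_j(\alpha)=(V(\alpha)-H_j(\ell))^+$, where $V(\alpha)$ is the maximum of $\sum_te_t(x_t)$ over $0\le x\le u$ with $|x|\le1$, and
$$e_t(x)=\alpha f_t(x)-\Big[f_t\big(\min(\max(x,\ell_t),d_{tj})\big)-f_t\big(\min(\ell_t,d_{tj})\big)\Big].$$
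The bracket is non-negative, so $V((1+\epsilon)\alpha)\ge(1+\epsilon)V(\alpha)$. It therefore suffices to compute a number $\hat V\in[V(\alpha),(1+\epsilon)V(\alpha)]$ and set $B_j=(\hat V-H_j(\ell))^+$.

Each $e_t$ is piecewise linear with $e_t(0)=0$. Let $e^*$ be the largest value of any $e_t$ on $[0,\min(1,u_t)]$, so that $e^*\le V(\alpha)\le Te^*$. If $e^*=0$, take $\hat V=0$. Otherwise put $\delta=\epsilon e^*/T$. For each $t$ and each integer $0\le i\le T/\epsilon$, find the least $x$, if any, with $e_t(x)\ge i\delta$. Dynamic programming finds the largest total $r=\sum_ti_t$ whose sizes sum to at most $1$.

An optimal solution has all $e_t(x_t)\ge0$, and rounding down loses at most $\delta$ per type. Thus $r\delta\le V(\alpha)\le(r+T)\delta$, and we take $\hat V=(r+T)\delta$. ∎
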